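# Limits on Tuning Self-Enforcing Cooperation in Games with Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear opinion dynamics make mutual cooperation stable in a social dilemma when agents pay enough attention to one another. We ask how resilient this cooperation can be if following the dynamics must also serve each agent's material interest. We answer within a factor of two for two-strategy dilemmas with additive payoffs and mutual benefits, over all attention networks with nonnegative weights. The answer is an *effective group size* $N_e$, defined by a quadratic program in the payoffs alone. Every exponentially stable equilibrium that is also a Nash equilibrium of the discounted repeated game has normalized recovery time at least $N_e/2$. Conversely, for patient agents and small decision noise, any target above $N_e$ is met on a weighted network, with nearly full cooperation and no profitable unilateral deviation. Both constants are optimal. For tanh saturation and $N_e>2$, a cost increase of order $N_e^{-2}$, measured on the scale of the saturation, destroys such cooperation. For the public goods game we find the exact optimum, which a directed ring attains at small noise. For the prisoner's dilemma on random $K$-regular graphs, the best recovery time passes from linear in the population to bounded at benefit-to-cost ratio $K/(2\sqrt{K-1})$.

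## I. Introduction

Reciprocity explains cooperation only if it passes two tests. The group must return to cooperation after a disturbance, and no member may do better by abandoning the reciprocal rule. In Axelrod's terms, the rule must be both forgiving and provocable [1]. Park, Bizyaeva, Kawakatsu, Franci, and Leonard [2] gave a tractable account of the first test. They coupled the nonlinear opinion dynamics of [3] to the payoffs of a game and showed that mutual cooperation appears as a stable equilibrium when *attention* to the opinions of others is large enough. In their analysis more attention makes cooperation more robust, and they propose letting attention adapt in order to elicit cooperation.

Attention in [2] is set from outside, so the second test is not addressed. At high attention, opinions saturate, one agent's lapse barely affects the others, and each agent is tempted to stop attending. This raises two questions. Can following the opinion dynamics be rational? If so, how resilient can the resulting cooperation be made by tuning the network and the parameters?

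Our first contribution answers both questions for two-strategy games with additive payoffs and mutual benefits, when attention weights are nonnegative. We associate with the game a number $N_e$. We prove that no tuning, however heterogeneous or directed, gives self-enforcing cooperation a normalized recovery time below $N_e/2$. For patient agents and small decision noise, we construct weighted networks that meet any target above $N_e$. On these networks the opinion dynamics are an exact Nash equilibrium of the repeated game, against arbitrary time-varying deviations. If agents may observe only their game partners, any target above $8N_e$ can still be met.

Our second contribution draws out the consequences. When $N_e$ is large and the saturation is tanh, self-enforcing cooperation must lie near a tipping point. In the $N$-agent public goods game, $N_e$ is of order $N$, and we determine the optimal recovery rate exactly. In the prisoner's dilemma on random regular graphs, we locate the benefit-to-cost ratio above which the recovery time can be kept bounded as the population grows.

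Among opinion models of social dilemmas, the closest recent work is that of Davidson, Zino, Cao, and Ye [4]. They obtain cooperative Nash equilibria and regions of attraction for a game whose payoffs include rewards for conformity and self-consistency. Here only material payoffs count. Realpe-Gómez et al. [5] fit a related model to experiments and report that the human groups lie near a critical point. Our results show that incentives alone can force proximity to a bifurcation. Elliott, Golub, and Leduc [6] find a comparable effect in supply networks.

Several ingredients have precedents in the theory of repeated games. Equilibria in reactive and continuous strategies are studied in [7], [8]. Our incentive condition is a network form of the marginal-response conditions in [9]. Boyd and Richerson showed in evolutionary models that reciprocity becomes difficult in large groups [10], and studied it on rings [11]. Elliott and Golub [12] showed that the spectral radius of a benefits matrix decides whether a coalition can gain from cooperating. To our knowledge, no earlier work determines the best recovery rate over all incentive-compatible reciprocal networks.

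In §II we define the model, self-enforcement, and $N_e$. In §III we state the theorems and apply them to the public goods game and the prisoner's dilemma. In §IV we evaluate the results at the parameters of [2]. In §V we discuss limitations. Proofs are in the Appendix.

## II. Opinion Dynamics in Games

Consider $N\ge2$ agents, and let $x_i\in[0,1]$ be the probability that agent $i$ cooperates. Up to a constant, its expected payoff is

$$\Pi_i(x)=\sum_k b_{ik}x_k-c_ix_i,\qquad b_{ik}\ge0,\quad b_{ii}=0,\quad c_i>0. \tag{1}$$

We assume the following throughout.

- **(A1)** Benefits are *mutual*: $\nu_ib_{ik}=\nu_kb_{ki}$ for some $\nu_1,\dots,\nu_N>0$.
- **(A2)** The game graph $\hat G$, which joins the *partners* $i,k$ with $b_{ik}>0$, is connected. Its adjacency matrix is $\hat A=(\hat a_{ik})$.
- **(A3)** Each agent prefers mutual cooperation to mutual defection: $\sum_k b_{ik}>c_i$.

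**Example 1 (Prisoner's Dilemma).** Each agent uses one strategy against all its neighbors in a connected $K$-regular graph. In each encounter a cooperator pays $c$ to give $b>c$. Then $b_{ik}=b\,\hat a_{ik}$ and $c_i=Kc$. The two-agent games simulated in [2, §IV] are of this form.

**Example 2 (Public Goods Game).** A cooperator contributes its wealth $\omega$. The pool is multiplied by $\rho\in(1,N)$ and shared equally. Then $b_{ik}=\omega\rho/N$ for $k\ne i$, and $c_i=c=\omega(1-\rho/N)$.

Let $z_i$ be agent $i$'s relative opinion in favor of cooperation. We study the two-strategy model of [2], allowing weighted links:

$$\dot z_i=-d_i\Big(z_i-u_i\sum_k a_{ik}S(\gamma_{ik}z_k)+\frac{c_i}{2}\Big),\qquad x_i=\sigma(z_i)=\frac{1+\tanh(z_i/\eta)}2. \tag{2}$$

Here $S$ is smooth, odd, bounded, and increasing. The resistances $d_i$, attentions $u_i$, gains $\gamma_{ik}$, and noise level $\eta$ are positive. The weights $a_{ik}\ge0$ define the *attention network*. It may be directed, may have self-loops, and need not be related to $\hat G$. A *tuning* is a choice of all these data.

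We write $d=\max_i d_i$ and $d_{\min}=\min_i d_i$. The spectral radius of a matrix is denoted $\operatorname{spr}$. Inequalities between vectors are entrywise.

### A. Self-Enforcing Equilibria

An equilibrium $z^*$ of (2) is *cooperative* if $z_i^*>0$ for all $i$. Its *recovery rate* $r$ is minus the largest real part of an eigenvalue of the Jacobian at $z^*$. We call $z^*$ *stable* if $r>0$.

Agents discount the future at rate $\theta>0$. For a function of time, write

$$\langle g\rangle=\int_0^\infty\theta e^{-\theta t}g(t)\,dt.$$

A *deviation* of agent $i$ is any measurable function $z_i:[0,\infty)\to[-\infty,\infty]$, where infinite values represent pure strategies. The other agents start at $z^*$ and continue to follow (2). The equilibrium is **self-enforcing** if

$$\langle\Pi_i(x)\rangle\le\Pi_i(x^*)$$

for every agent $i$ and every deviation of that agent. This says that following (2) from $z^*$ is a Nash equilibrium of the repeated game.

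Our impossibility results need less. A cooperative equilibrium is **attention-proof** if, for all sufficiently small $s>0$, no agent gains by permanently replacing its own $u_i$ with $(1-s)u_i$. Every self-enforcing cooperative equilibrium is attention-proof.

We measure resilience by the *normalized recovery time*

$$\tau=\frac{d+\theta}{r+\theta}. \tag{3}$$

For patient agents, $\tau$ is the recovery time $1/r$ of the group in units of the response time $1/d$ of its fastest member.

### B. Effective Group Size

By (A1), the matrix $(b_{ik}/c_i)$ is diagonally similar to the symmetric matrix $B$ with entries $B_{ik}=\sqrt{b_{ik}b_{ki}/(c_ic_k)}$. Define

$$q(f)=f^T(B-I)f,\qquad \kappa=\max_{f\ge0,\ \mathbf 1^Tf=1}q(f),\qquad N_e=1+\frac1\kappa. \tag{4}$$

This is a quadratic program of Motzkin–Straus type [13]. By (A3), $\operatorname{spr}B>1$, so $\kappa>0$.

Call a coalition $C$ *self-sufficient* if the principal submatrix $B_C$ has spectral radius above $1$. This is the criterion of [12]: some members of $C$ can all profit by cooperating at suitable levels while everyone else defects.

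**Proposition 1.** If the smallest self-sufficient coalition has $m$ members, then $N_e\ge m-1$. For every self-sufficient coalition $C$,

$$N_e\le1+\frac{|C|}{\operatorname{spr}B_C-1}.$$

## III. Resilience Analysis of 2-Strategy Games

The first two theorems show that $N_e$ determines the best recovery time of self-enforcing cooperation within a factor of two.

**Theorem 1 (Limit on recovery).** For any tuning, let $z^*$ be a stable equilibrium that is self-enforcing, or that is cooperative and attention-proof. Then

$$\tau\ge N_e/2.$$

In particular, if $N_e>2$, then $r+\theta\le 2d/(N_e-2)$.

A lapse is deterred only if it echoes through the network until it costs its author as much as it saved. The same echo delays recovery. The bound applies to the sum $r+\theta$, so less patient agents must accept slower recovery.

**Theorem 2 (Attainability).** Let $d,\theta,r_0>0$ and $\tau_0=(d+\theta)/(r_0+\theta)$. Take $S=\tanh$, $\gamma_{ik}=1/\eta$, and $d_i=d$.

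**i)** If $\tau_0>N_e$, there are weights $a_{ik}\ge0$ with the following property. For every sufficiently small $\eta$, there are attentions $u_i$ for which (2) has a self-enforcing cooperative equilibrium with $r\ge r_0$ and $x_i^*=1-O(\eta)$ for all $i$.

**ii)** If $\tau_0>8N_e$, the weights can be chosen so that each agent observes only its partners in $\hat G$.

The choice $\gamma_{ik}=1/\eta$ is the one that [2] relates to Tit-for-Tat. With it, agents need to observe only mixed strategies. The next theorem shows that the limit on recovery also makes cooperation fragile under finite disturbances.

**Theorem 3 (Proximity to a tipping point).** Let $S=\tanh$ and $N_e>2$. Let $z^*$ be stable, cooperative, and attention-proof, and set

$$\chi=\min\{\gamma_{ik}\tanh(\gamma_{ik}z_k^*):a_{ik}>0\}.$$

Hold the tuning fixed.

**i)** Suppose every cost $c_i$ increases by

$$h>\frac{4}{\chi N_e(N_e-2)}.$$

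Then no trajectory remains in $\{z\ge0\}$ forever. In particular, no cooperative equilibrium is left.

**ii)** Suppose costs are unchanged and $z(0)\le z^*-\varepsilon\mathbf 1$, where

$$\varepsilon>\frac{d}{d_{\min}}\cdot\frac{4}{\chi(N_e-2)}.$$

Then $z_i(t)<0$ for some agent $i$ and time $t$.

The number $1/\chi$ is the opinion scale of the saturation. For example, $1/\chi\le2\eta$ when $\gamma_{ik}=1/\eta$ and all $x_k^*\ge3/4$. Theorem 3 bears on the adaptive attention proposed in [2]. If adaptation settles on attention levels at which cooperation is stable and no agent wishes to attend less, then cooperation at those levels is fragile in this sense.

**Remark 1.** The proof of Theorem 1 uses only derivatives at the equilibrium. It therefore applies to smooth nonadditive payoffs, with $b_{ik}=\partial_k\Pi_i(x^*)\ge0$ for $k\ne i$ and $c_i=-\partial_i\Pi_i(x^*)>0$. These must satisfy (A1), and the Jacobian must have the form $\operatorname{diag}(d_i)(M-I)$ with $M\ge0$. This covers every prisoner's dilemma on an undirected graph with $p_{CC}-p_{CD}-p_{DC}+p_{DD}\ge0$, in the notation of [2].

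**Public goods game.** Here $B=\frac{\rho}{N-\rho}(\mathbf 1\mathbf 1^T-I)$. The maximum in (4) is attained at the uniform vector, so

$$N_e=\frac{N-1}{\rho-1}.$$

For this game we remove the factor of two. Define $\lambda_N\in(0,1)$ and $r_N$ by

$$1+\lambda_N+\dots+\lambda_N^{N-1}=\frac N\rho,\qquad r_N=d-(d+\theta)\lambda_N. \tag{5}$$

**Theorem 4.** Consider the public goods game.

**i)** Every equilibrium as in Theorem 1 has $r\le r_N$, that is, $\tau\ge1/(1-\lambda_N)$.

**ii)** Suppose $r_N>0$ and $\eta\le2c/\ln(2d/r_N)$. Take the unweighted directed ring with $S=\tanh$, $\gamma_{ik}=1/\eta$, and $d_i=d$. Let $\mu=1-r_N/d$, let $t_*$ be the positive root of $\mu\sinh2t-2t=c/\eta$, and set

$$u_i=u=\mu\eta\cosh^2t_*.$$

Then $z^*=\eta t_*\mathbf 1$ is a self-enforcing equilibrium with $r=r_N$ and $x_i^*>1-\eta/(2c)$.

**iii)** In the setting of ii), let $\delta=r_N/d$. The set $\{z\ge z^*-\frac{\eta\delta}4\mathbf 1\}$ lies in $\{z>0\}$. It is forward invariant whenever the cost is increased by at most $\eta\delta^2/4$.

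For fixed $\rho$, the quantity $N(1-\lambda_N)$ converges to the positive root of $s=\rho(1-e^{-s})$. For sufficiently patient agents, $\delta$ is therefore of order $1/N$. Part iii) then shows that both powers of $N_e$ in Theorem 3 are optimal.

**Prisoner's dilemma.** With two agents, Example 1 is a public goods game with $\rho=2b/(b+c)$. Theorem 4 gives the following.

**Corollary 1.** In the two-agent prisoner's dilemma with $\theta<d(b-c)/c$, the least $\tau$ of a stable self-enforcing equilibrium is $b/(b-c)$, while $N_e=(b+c)/(b-c)$. The ratio $b/(b+c)$ takes every value in $(1/2,1)$. Hence the constants in Theorem 1 and Theorem 2 i) cannot be improved.

On large graphs there is a transition in the benefit-to-cost ratio.

**Theorem 5.** Fix $K\ge3$ and $b>c>0$ in Example 1.

**i)** Suppose $b/c>K/(2\sqrt{K-1})$. There is $\varepsilon>0$, depending only on $K$ and $b/c$, such that the following holds on every connected $K$-regular graph. If $\theta\le\varepsilon d$ and $\eta$ is small enough, some tuning in which agents observe only their partners has a self-enforcing cooperative equilibrium with $r\ge\varepsilon d$.

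**ii)** Suppose $b/c<K/(2\sqrt{K-1})$. There is $C_0$, depending only on $K$ and $b/c$, such that the following holds for a uniformly random $K$-regular graph with probability tending to one as $N\to\infty$. For every tuning, every equilibrium as in Theorem 1 has $r+\theta\le C_0d/N$.

## IV. Numerical Illustration

We evaluate the formulas above for the public goods game with $\rho=2$. For comparison, the proof of Theorem 4 ii) also applies to the complete attention network, where it gives $\tau=(N-2+\rho/N)/(\rho-1)$.

| $N$ | $N_e/2$ | $\tau$, ring (optimal) | $\tau$, complete | $N_e$ |
|---|---|---|---|---|
| 20 | 9.5 | 12.2 | 18.1 | 19 |
| 100 | 49.5 | 62.4 | 98.0 | 99 |
| 1000 | 499.5 | 627 | 998 | 999 |

In [2], denser attention networks favor cooperation. Once attention must be self-enforcing, observing a single agent gives faster recovery than observing everyone equally.

Now take the values $N=20$, $\omega=10$, and $d=\gamma_{ik}=\eta=1$ used in [2], so that $c=9$. With the attention $u=5$ used there and a complete network, cooperation has $r\approx1$. However, an agent that always defects gains about $9$, because the others continue to cooperate.

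With $\theta=0.01$, the self-enforcing ring has $u\approx6.62$, $x_i^*\approx0.964$, and $r\approx0.073$. No network recovers faster. By Theorem 3, raising the cost by $0.15\%$ eliminates every cooperative equilibrium of this ring.

## V. Final Remarks

In additive dilemmas with mutual benefits, reciprocal opinion dynamics can be fully rational for patient agents. The price is resilience, and $N_e$ measures that price within a factor of two. A population with no small self-sufficient coalition cannot have cooperation that is both self-enforcing and quick to recover, whatever its attention network.

The results have limits. Theorem 2 gives Nash equilibria, and we do not claim subgame perfection. Its bound on $\eta$ depends on the game and on $d,\theta,r_0$. The rate $r$ is asymptotic, so transients may still be large. Theorem 1 uses the smoothness of (2) and does not cover nonsmooth rules such as trigger strategies. We leave open the corresponding limits for antagonistic links, one-way benefits, and games with more than two strategies.

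## Appendix

We use Perron–Frobenius theory and the comparison principle for monotone differential equations [14]. The latter applies to (2) because $a_{ik}\ge0$ and $S$ is increasing.

### A. Coalitions

*Proof of Proposition 1.* We use a standard sampling argument for quadratic programs on the simplex [15]. Let $f$ attain (4), and let $\hat f$ be the empirical distribution of $n$ independent samples from $f$. The diagonal entries of $B-I$ equal $-1$, so

$$\mathbf E\,q(\hat f)=\Big(1-\frac1n\Big)\kappa-\frac1n=\kappa\Big(1-\frac{N_e}n\Big). \tag{6}$$

For $n=\lfloor N_e\rfloor+1$, some outcome has $q(\hat f)>0$. Its support is self-sufficient, so $m\le N_e+1$.

For the second claim, let $f$ be a Perron vector of $B_C$ with $\mathbf 1^Tf=1$. Then $\kappa\ge(\operatorname{spr}B_C-1)\|f\|_2^2\ge(\operatorname{spr}B_C-1)/|C|$. ∎

### B. Response Matrices

For $J\ge0$ with $\operatorname{spr}J<1$, set $Q=(I-J)^{-1}$ and $H_{ki}=Q_{ki}/Q_{ii}$. The entries $H_{ki}$ with $k\ne i$ are the unique solution of

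$$H_{ki}=J_{ki}+\sum_{j\ne i}J_{kj}H_{ji}. \tag{7}$$

Iterating (7) shows that $H$ is nondecreasing in $J$. Define

$$\mathcal E(J)=\operatorname{spr}\big[(b_{ik}H_{ki}/c_i)_{i,k}\big]=\operatorname{spr}\big[(B_{ik}H_{ki})_{i,k}\big].$$

The function $\mathcal E$ is continuous and nondecreasing, and $\mathcal E(0)=0$. If $V=\operatorname{diag}(v)$ with $v>0$, replacing $J$ by $VJV^{-1}$ replaces $H_{ki}$ by $v_kH_{ki}/v_i$. This changes neither $\mathcal E(J)$ nor $\operatorname{spr}J$.

Suppose $J=\lambda P$, where $P$ is the transition matrix of an irreducible Markov chain $(X_t)$ with stationary law $\pi$. By (7), $H_{ki}=\mathbf E_k\lambda^{T_i}$, where $T_i$ is the hitting time of $i$. Put

$$\Gamma_{ki}=\pi_kQ_{ki}=\sum_{t\ge0}\lambda^t\,\mathbf P_\pi(X_0=k,\ X_t=i).$$

Conjugating by $\operatorname{diag}(\pi_i/\sqrt{\Gamma_{ii}})$ gives

$$\mathcal E(\lambda P)=\operatorname{spr}\Big[\Big(\frac{B_{ik}\Gamma_{ki}}{\sqrt{\Gamma_{ii}\Gamma_{kk}}}\Big)_{i,k}\Big]. \tag{8}$$

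**Lemma 1 (Incentive condition).** Let $z^*$ be as in Theorem 1, and let $M_{ik}=u_ia_{ik}\gamma_{ik}S'(\gamma_{ik}z_k^*)$. Then $\operatorname{spr}M\le1-r/d$, and there is $J\ge0$ with

$$\mathcal E(J)\ge1,\qquad \operatorname{spr}J\le\frac d{d+\theta}\operatorname{spr}M\le1-\frac1\tau.$$

*Proof.* The Jacobian is $D(M-I)$, where $D=\operatorname{diag}(d_i)$. For $0<r'<r$, the matrix $D(M-I)+r'I$ is Hurwitz and has nonnegative off-diagonal entries. Hence $D(M-I)v\le-r'v$ for some $v>0$. This gives $Mv\le(1-r'/d)v$, and so $\operatorname{spr}M\le1-r/d$.

Set

$$\Lambda=\operatorname{diag}\Big(\frac{d_i}{d_i+\theta}\Big),\qquad \Sigma=\operatorname{diag}(\sigma'(z_i^*)),\qquad J=\Sigma\Lambda M\Sigma^{-1}.$$

The bounds on $\operatorname{spr}J$ follow.

Let agent $i$ add $-s\,d_ig(z)$ to its own equation, for small $s>0$. In the self-enforcing case take $g=1$. In the attention-proof case take $g(z)=u_i\sum_ka_{ik}S(\gamma_{ik}z_k)$, so that $g(z^*)=z_i^*+c_i/2>0$. By exponential stability, uniformly in $t\ge0$,

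$$z(t)=z^*-s\,g(z^*)\psi(t)+O(s^2),\qquad \dot\psi=D(M\psi-\psi+e_i),\quad\psi(0)=0.$$

Since $\langle\dot\psi\rangle=\theta\langle\psi\rangle$, we have $\langle\psi\rangle=(I-\Lambda M)^{-1}\Lambda e_i$. Thus $\Sigma\langle\psi\rangle=\Sigma_{ii}\Lambda_{ii}Qe_i$, and the gain of agent $i$ is

$$-s\,g(z^*)\Sigma_{ii}\Lambda_{ii}Q_{ii}\Big(\sum_kb_{ik}H_{ki}-c_i\Big)+O(s^2).$$

This gain is not positive, so $\sum_kb_{ik}H_{ki}\ge c_i$ for every $i$. The matrix $(b_{ik}H_{ki}/c_i)$ therefore has all row sums at least $1$, and $\mathcal E(J)\ge1$. ∎

The next lemma is the main inequality. It requires no symmetry of $J$.

**Lemma 2.** If $J\ge0$, $\operatorname{spr}J<1$, and $\mathcal E(J)\ge1$, then $\operatorname{spr}J\ge1-2/N_e$.

*Proof.* Replacing $J$ by $J+\varepsilon\mathbf 1\mathbf 1^T$ and letting $\varepsilon\to0$ at the end, we may assume that $J$ is positive. Conjugating by its Perron vector, we may assume that $J=\lambda P$ with $P$ stochastic.

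Let $v\ge0$ be a Perron vector of the matrix in (8). The quadratic form of that matrix at $v$ is at least $\|v\|_2^2$. With $\phi_i=v_i/\sqrt{\Gamma_{ii}}$, this reads

$$\sum_{i,k}B_{ik}\Gamma_{ki}\phi_i\phi_k\ge\sum_i\Gamma_{ii}\phi_i^2. \tag{9}$$

Run the chain from $\pi$, and define a random nonnegative vector by

$$Y_i=\phi_i\sum_{t\ge0}\lambda^t\,1_{\{X_t=i\}}.$$

Split the double sum defining $Y_iY_k$ according to which time is earlier. Stationarity gives

$$(1-\lambda^2)\,\mathbf E\,Y_iY_k=\phi_i\phi_k\big(\Gamma_{ik}+\Gamma_{ki}-\pi_i1_{\{i=k\}}\big).$$

The matrix $B$ is symmetric with zero diagonal, so (9) yields

$$(1-\lambda^2)\,\mathbf E\,q(Y)=2\sum_{i,k}B_{ik}\Gamma_{ki}\phi_i\phi_k-\sum_i(2\Gamma_{ii}-\pi_i)\phi_i^2\ \ge\ \sum_i\pi_i\phi_i^2.$$

On the other hand, $q(Y)\le\kappa(\mathbf 1^TY)^2$ by (4). Since $\mathbf 1^TY=\sum_t\lambda^t\phi_{X_t}$, Minkowski's inequality gives

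$$\mathbf E(\mathbf 1^TY)^2\le(1-\lambda)^{-2}\sum_i\pi_i\phi_i^2.$$

Therefore $1\le\kappa(1+\lambda)/(1-\lambda)$, which is equivalent to $N_e\le2/(1-\lambda)$. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give $1-2/N_e\le1-1/\tau$. The last claim follows from $(r+\theta)N_e\le2(d+\theta)\le2d+2(r+\theta)$. ∎

### C. Attainability

We first construct a fast response matrix on a coalition. We then extend it so that every agent's marginal incentive is balanced. Finally we realize it in (2) and rule out all deviations.

**Lemma 3.**

**i)** There is $J_0\ge0$ with $\mathcal E(J_0)\ge1$ and $\operatorname{spr}J_0=1-1/N_e$.

**ii)** There is $J_0\ge0$, supported on the edges of $\hat G$, with $\mathcal E(J_0)\ge1$ and $\operatorname{spr}J_0=1-1/(8N_e)$.

*Proof.* **i)** Let $f$ attain (4) and have support $C$. The optimality conditions give $((B-I)f)_i=\kappa$ for $i\in C$. Take $J_0=f\mathbf 1^T/(1+\kappa)$, whose spectral radius is $1-1/N_e$. Then $Q=I+f\mathbf 1^T/\kappa$.

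For $i\in C$ we get $((B-I)Q)_{ii}=0$, and $Q_{ki}=0$ for $k\notin C$. So the principal submatrix of $(B_{ik}H_{ki})$ on $C$ has row sums $1$.

**ii)** By (6), there is a set of at most $\lceil2N_e\rceil$ agents such that the maximum $\kappa'$ of $q$ over probability vectors on that set is at least $\kappa/2$. Let $f$ attain $\kappa'$ and have support $C$. Then $(Bf)_i=f_i+\kappa'$ for $i\in C$.

The graph induced on $C$ is connected. Indeed, if its components have masses $p_j$ under $f$, then $\kappa'\le\kappa'\sum_jp_j^2$. Also $|C|\ge2$, because $\kappa'>0$.

Give its edges the conductances $w_{ik}=B_{ik}\max(f_i,f_k)$, and let $P$ be the associated random walk. The sum of the conductances over ordered pairs satisfies

$$W=\sum_{i,k\in C}w_{ik}\le2\sum_{i\in C}(Bf)_i=2(1+|C|\kappa').$$

Hence

$$\frac W{\kappa'}\le\frac4\kappa+2(2N_e+1)<8N_e. \tag{10}$$

Let $\lambda=1-1/(8N_e)$, and let $J_0$ equal $\lambda P$ on $C\times C$ and zero elsewhere.

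We use two facts about the effective resistance $\mathcal R_{ik}$ [16, Chs. 2 and 4]. The commute time $\mathbf E_iT_k+\mathbf E_kT_i$ equals $W\mathcal R_{ik}$. The probability that the weighted random spanning tree contains the edge $\{i,k\}$ equals $w_{ik}\mathcal R_{ik}$.

By the first fact and the inequalities of Jensen and Bernoulli,

$$\sqrt{H_{ik}H_{ki}}\ge\lambda^{W\mathcal R_{ik}/2}\ge1-\tfrac12(1-\lambda)W\mathcal R_{ik}.$$

By the second fact,

$$\sum_{\{i,k\}}B_{ik}f_if_k\mathcal R_{ik}=\mathbf E\sum_{\{i,k\}\in\text{tree}}\min(f_i,f_k)\le1.$$

For the last step, root the tree and charge each edge to its endpoint farther from the root.

The walk is reversible, so $\Gamma$ is symmetric. The matrix in (8), formed on $C$, is therefore symmetric with entries $B_{ik}\sqrt{H_{ik}H_{ki}}$. By the last two displays and (10), its quadratic form at $f$ is at least

$$f^TBf-(1-\lambda)W=\|f\|_2^2+\kappa'-(1-\lambda)W\ge\|f\|_2^2.$$

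Thus $\mathcal E(J_0)\ge1$. ∎

**Lemma 4 (Balancing).** Suppose $\mathcal E(J_0)\ge1$ and $\operatorname{spr}J_0<\lambda_0<1$. There is $J\ge0$, with the same support as $J_0+\hat A$ and with $\operatorname{spr}J<\lambda_0$, such that

$$\sum_kb_{ik}H_{ki}=c_i\qquad\text{for every }i. \tag{11}$$

*Proof.* Choose $\varepsilon>0$ so that $J_1=J_0+\varepsilon\hat A$ has spectral radius below $\lambda_0$. Then $\mathcal E(J_1)\ge1$, so $\mathcal E(tJ_1)=1$ for some $t\in(0,1]$. By (A2), the matrix $(b_{ik}H_{ki}/c_i)$ associated with $tJ_1$ is irreducible. It therefore has a fixed vector $v>0$. Take $J=V(tJ_1)V^{-1}$ with $V=\operatorname{diag}(v)$. ∎

**Lemma 5 (Realization).** Suppose $J\ge0$ satisfies (11), has $J_{ki}>0$ for all partners $i,k$, and has $\operatorname{spr}J<d/(d+\theta)$. Take $S=\tanh$, $\gamma_{ik}=1/\eta$, $d_i=d$, and

$$(a_{ik})=L=\frac{d+\theta}{d}J.$$

For all small $\eta$ there are attentions for which (2) has a self-enforcing cooperative equilibrium with $x_k^*=1-O(\eta)$ and $r=d-(d+\theta)\operatorname{spr}J$.

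*Proof.* **Step 1: the equilibrium.** We seek $z^*$ with $u_k=1/(2\sigma'(z_k^*))$. Write $x_k^*=1-\eta p_k$, so that $\sigma'(z_k^*)=2p_k(1-\eta p_k)$. Since $S(z_j/\eta)=2x_j-1$, the equilibrium equations become

$$p_k=\frac{\sum_jL_{kj}(1-2\eta p_j)}{2(1-\eta p_k)\big(c_k+\eta\ln\frac{1-\eta p_k}{\eta p_k}\big)}.$$

Let $\bar p_k=(L\mathbf 1)_k/(2c_k)>0$. As $\eta\to0$, the right side converges to $\bar p_k$ uniformly on the box $\prod_k[\bar p_k/2,2\bar p_k]$. For small $\eta$, Brouwer's theorem gives a solution in this box.

The Jacobian at this equilibrium is similar to $d(L-I)$, which gives the stated rate. As $\eta\to0$, each $z_k^*$ is positive and tends to zero, while $\sigma'(z_k^*)$ stays bounded.

**Step 2: coordinates.** Fix an agent $i$ and a deviation. Put $\xi_k=x_k^*-x_k$ for all $k$, and $\zeta_k=\sigma'(z_k^*)(z_k^*-z_k)$ for $k\ne i$. Then, for $k\ne i$,

$$\dot\zeta_k=d\Big(-\zeta_k+\sum_jL_{kj}\xi_j\Big),\qquad\zeta_k(0)=0,\qquad\xi_k=F_k(\zeta_k), \tag{12}$$

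where $F_k(\zeta)=\sigma(z_k^*)-\sigma\big(z_k^*-\zeta/\sigma'(z_k^*)\big)$. The loss of agent $i$ is

$$\ell=\sum_kb_{ik}\xi_k-c_i\xi_i.$$

We must show that $\langle\ell\rangle\ge0$.

The function $F_k$ is increasing, with $F_k(0)=0$ and $F_k'(0)=1$. It is convex up to a positive inflection point and concave beyond it. Consequently, for any $\zeta_1>0$,

$$F_k(\zeta_1)\ge\zeta_1\quad\Longrightarrow\quad F_k(\zeta)\ge\zeta\ \text{ for all }\zeta\le\zeta_1. \tag{13}$$

By Step 1, $F_k(\zeta)\to1$ as $\eta\to0$ for each fixed $\zeta>0$. For small $\eta$ we therefore have $F_k(\zeta)\ge\zeta$ for all $\zeta\le1/2$.

**Step 3: a linear comparison system.** Define

$$\bar\xi(t)=d\int_0^te^{-d(t-s)}|\xi_i(s)|\,ds.$$

Let $T\in(0,\infty]$ be the first time at which $\bar\xi=\varepsilon$, where $\varepsilon$ is fixed below. Set $\tilde\xi_i=\xi_i1_{[0,T)}$. For $k\ne i$, let $\tilde\xi_k$ solve

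$$\dot{\tilde\xi}_k=d\Big(-\tilde\xi_k+\sum_jL_{kj}\tilde\xi_j\Big),\qquad\tilde\xi_k(0)=0. \tag{14}$$

On any bounded interval starting at $0$, the suprema $m_k$ of $|\tilde\xi_k|$ satisfy $m_k\le\sum_{j\ne i}L_{kj}m_j+L_{ki}\varepsilon$. Since $\operatorname{spr}L<1$, it follows that $|\tilde\xi_k|\le C_1\varepsilon$ for all $k\ne i$ and all times, where $C_1$ depends only on $L$. Using (A3), fix $\varepsilon>0$, independent of $\eta$, such that

$$C_1\varepsilon\le\frac12,\qquad C_1\varepsilon\sum_kb_{ik}<\sum_kb_{ik}-c_i. \tag{15}$$

Taking discounted averages in (14) gives $\langle\tilde\xi_k\rangle=\sum_jJ_{kj}\langle\tilde\xi_j\rangle$ for $k\ne i$. By (7), $\langle\tilde\xi_k\rangle=H_{ki}\langle\tilde\xi_i\rangle$. By (11), the function $\tilde\ell=\sum_kb_{ik}\tilde\xi_k-c_i\tilde\xi_i$ therefore satisfies

$$\langle\tilde\ell\rangle=0.$$

**Step 4: before time $T$.** For $j\ne i$ we have $\tilde\xi_j\le1/2$, and hence $\tilde\xi_j\le F_j(\tilde\xi_j)$. So on $[0,T)$ the vector $(\tilde\xi_k)_{k\ne i}$ is a subsolution of the monotone system (12). It follows that $\zeta_k\ge\tilde\xi_k$, and then $\xi_k\ge F_k(\tilde\xi_k)\ge\tilde\xi_k$. Thus $\ell\ge\tilde\ell$ on $[0,T)$. If $T=\infty$, we are done.

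**Step 5: after time $T$.** Every $\xi_j$ is at least $-\eta p_j$, and so $\xi_i\ge|\xi_i|-2\eta p_i$. Integrating (12) gives, for $s\ge0$,

$$\zeta_k(T+s)\ge L_{ki}\bar\xi(T+s)-C_2\eta\ge L_{ki}\varepsilon e^{-ds}-C_2\eta,$$

where $C_2$ is independent of $\eta$ and of the deviation. Hence

$$(\ell-\tilde\ell)(T+s)\ge\sum_kb_{ik}F_k\big(L_{ki}\varepsilon e^{-ds}-C_2\eta\big)-c_i-C_1\varepsilon\sum_kb_{ik}.$$

The right side is uniformly bounded and does not depend on the deviation. Since $L_{ki}>0$ whenever $b_{ik}>0$, it converges for each $s$, as $\eta\to0$, to

$$\sum_kb_{ik}-c_i-C_1\varepsilon\sum_kb_{ik}.$$

This limit is positive by (15). By dominated convergence, the discounted integral of the right side over $s\ge0$ is positive for all small $\eta$. Together with Step 4, this gives $\langle\ell\rangle\ge\langle\tilde\ell\rangle=0$. There are finitely many agents, so one bound on $\eta$ serves for all. ∎

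*Proof of Theorem 2.* Let $\lambda_0=1-1/\tau_0=(d-r_0)/(d+\theta)$. Apply the appropriate part of Lemma 3, then Lemma 4, then Lemma 5. The resulting recovery rate exceeds $d-(d+\theta)\lambda_0=r_0$. ∎

### D. Tipping

*Proof of Theorem 3.* For $y>0$ and $t\le y$, with $t_+=\max(t,0)$, we claim that

$$\tanh y-\tanh(y-t)\ge\operatorname{sech}^2y\,\Big(t+\tfrac12t_+^2\tanh y\Big). \tag{16}$$

For $t\le0$, this follows from concavity of $\tanh$ on $[0,\infty)$. For $0\le t\le y$, the same concavity gives

$$\frac{\operatorname{sech}^2(y-t)}{\operatorname{sech}^2y}=\exp\Big(2\int_{y-t}^y\tanh s\,ds\Big)\ge1+t\tanh y,$$

and (16) follows by integration.

Let $\mu=\operatorname{spr}M$. By Lemmas 1 and 2, $1-2/N_e\le\mu<1$. Let $w\ge0$ be a left Perron vector of $M$ with $\mathbf 1^Tw=1$. Set

$$\Delta=z^*-z,\qquad \mathcal V=\sum_i\frac{w_i\Delta_i}{d_i},\qquad \varphi(t)=-(1-\mu)t+\frac{\mu\chi}2t_+^2.$$

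Suppose the costs are increased by $h\ge0$ and a trajectory remains in $\{z\ge0\}$. Then $\mathcal V$ is bounded above. By (16),

$$\frac{\dot\Delta_i}{d_i}\ge-\Delta_i+\sum_kM_{ik}\Big(\Delta_k+\frac\chi2(\Delta_k)_+^2\Big)+\frac h2.$$

Multiply by $w_i$, sum over $i$, and use the convexity of $\varphi$. This gives

$$\dot{\mathcal V}\ge\varphi(w^T\Delta)+h/2.$$

**i)** We have

$$\min\varphi=-\frac{(1-\mu)^2}{2\mu\chi}\ge-\frac2{\chi N_e(N_e-2)}.$$

So $\dot{\mathcal V}$ is bounded below by a positive constant, a contradiction.

**ii)** Here $h=0$, and the comparison principle gives $\Delta\ge0$. Hence $w^T\Delta\ge d_{\min}\mathcal V$. The function $\varphi$ is positive and increasing beyond its positive root, and this root satisfies

$$\frac{2(1-\mu)}{\mu\chi}\le\frac4{\chi(N_e-2)}<\frac{d_{\min}\varepsilon}d\le d_{\min}\mathcal V(0).$$

Thus $\dot{\mathcal V}\ge\varphi(d_{\min}\mathcal V(0))>0$ for all time, again a contradiction. ∎

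### E. The Two Games

*Proof of Theorem 4.* **i)** Here $\mathcal E(J)=\frac\rho{N-\rho}(\operatorname{spr}H-1)$, so $\mathcal E(J)\ge1$ means $\operatorname{spr}H\ge N/\rho$. As in Lemma 2, we may assume that $J=\lambda P$. The hitting times of the $N$ states are distinct nonnegative integers, so

$$\sum_iH_{ki}=\mathbf E_k\sum_i\lambda^{T_i}\le1+\lambda+\dots+\lambda^{N-1}.$$

Hence $\operatorname{spr}J\ge\lambda_N$, and Lemma 1 gives the claim.

**ii)** The definitions of $t_*$ and $u$ give

$$\eta t_*=u\tanh t_*-c/2,\qquad 2u\sigma'(\eta t_*)=\mu.$$

So $z^*$ is an equilibrium, and $u>c/2$. Write $x^*$ for the common value of the $x_i^*$. Since $e^{2t_*}>2c/\eta$, we have $x^*>1-\eta/(2c)$.

Equation (12) holds with $L=\mu P$, where $P$ is the cyclic shift. Therefore $r=d(1-\mu)=r_N$ and $J=dL/(d+\theta)=\lambda_NP$. The off-diagonal entries in each column of $H$ are $\lambda_N,\dots,\lambda_N^{N-1}$. Thus (5) gives (11).

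Under any deviation we have $\xi_j\le x^*$, so $\zeta_k\le\mu x^*$. The value $\zeta_k=\mu x^*$ corresponds to $z_k=-u-c/2<-c$. The bound on $\eta$ and the inequality $x^*>1/2$ give

$$F_k(\mu x^*)\ge x^*-e^{-2c/\eta}\ge x^*-\frac{1-\mu}2\ge\mu x^*.$$

By (13), $\xi_k\ge\zeta_k$ at all times. Hence $\zeta$ is a supersolution of (14) with the untruncated input $\tilde\xi_i=\xi_i$, and so $\xi_k\ge\tilde\xi_k$. As in Step 3 of Lemma 5, $\langle\ell\rangle\ge\langle\tilde\ell\rangle=0$.

For the complete network in §IV, take $P=(\mathbf 1\mathbf 1^T-I)/(N-1)$ and divide the attention by $N-1$. Then $H_{ki}=\lambda/(N-1-(N-2)\lambda)$ for $k\ne i$. Equation (11) determines $\lambda$, which replaces $\lambda_N$ throughout.

**iii)** From $\mu\sinh2t_*>2t_*$ we get $e^{2t_*}>1/\mu\ge e^\delta$. So $t_*>\delta/2$, and the set lies in $\{z>0\}$.

Let $\Delta_0=\eta\delta/4$, and let the cost increase by $h\le\delta\Delta_0$. Since $|(\ln\operatorname{sech}^2)'|\le2$, at the point $z^*-\Delta_0\mathbf 1$ we have

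$$\frac{\dot z_i}d\ge\Delta_0-\mu e^{\delta/2}\Delta_0-\frac h2\ge\frac{\delta\Delta_0-h}2\ge0.$$

Here we used $(1-\delta)e^{\delta/2}\le1-\delta/2$. Invariance follows from the comparison principle. ∎

*Proof of Theorem 5.* Here $B=\frac b{cK}\hat A$.

**i)** Let $t_n$ be the number of closed walks of length $2n$ at the root of the $K$-regular tree. Then $t_n^{1/(2n)}\to2\sqrt{K-1}$, and every vertex of a $K$-regular graph has at least $t_n$ closed walks of that length [17, §5]. Fix $n$ with $\frac b{cK}t_n^{1/(2n)}>1$.

A ball $C$ of radius $n$ contains all such walks from its center. Hence $\operatorname{spr}\hat A_C\ge t_n^{1/(2n)}$, while $|C|\le(K+1)^n$. By Proposition 1, $N_e\le\bar N$ for a constant $\bar N$ depending only on $K$ and $b/c$. Apply Theorem 2 ii) with $r_0=\varepsilon d$ and $\varepsilon<1/(16\bar N)$.

**ii)** Choose $p\in(1,K/2)$ with $\frac b{cK}\,2\sqrt{p(K-p)}<1$. There is $\alpha>0$ such that, with probability tending to one, the graph is connected and every set of $s\le\alpha N$ vertices spans at most $ps$ edges [17, §4.6].

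Let $|C|\le\alpha N$. We bound $\operatorname{spr}\hat A_C$ by a fractional version of an orientation argument of Hayes [18]. By the max-flow min-cut theorem, each edge within $C$ can be split as $o_{ik}+o_{ki}=1$, with $o_{ik}\ge0$ and $o_i=\sum_ko_{ik}\le p$. Put $t=\sqrt{(K-p)/p}\ge1$. On each edge,

$$2f_if_k\le o_{ik}\big(tf_i^2+f_k^2/t\big)+o_{ki}\big(tf_k^2+f_i^2/t\big).$$

Summing over the edges gives

$$f^T\hat A_Cf\le\sum_i\Big(to_i+\frac{K-o_i}t\Big)f_i^2\le2\sqrt{p(K-p)}\,\|f\|_2^2.$$

So $C$ is not self-sufficient. Proposition 1 gives $N_e\ge\alpha N-1$, and Theorem 1 completes the proof. ∎

## References

[1] R. Axelrod, *The Evolution of Cooperation*. Basic Books, 1984.

[2] S. Park, A. Bizyaeva, M. Kawakatsu, A. Franci, and N. E. Leonard, "Tuning cooperative behavior in games with nonlinear opinion dynamics," *IEEE Control Systems Letters*, vol. 6, 2022. arXiv:2108.00966.

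[3] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

[4] E. C. Davidson, L. Zino, M. Cao, and M. Ye, "Emergence and persistence of cooperation in social dilemmas with coevolving opinions and actions," arXiv:2612.23611, 2026.

[5] J. Realpe-Gómez, G. Andrighetto, L. G. Nardin, and J. A. Montoya, "Balancing selfishness and norm conformity can explain human behavior in large-scale prisoner's dilemma games and can poise human groups near criticality," *Physical Review E*, vol. 97, 2018. arXiv:1608.01291.

[6] M. Elliott, B. Golub, and M. V. Leduc, "Supply network formation and fragility," *American Economic Review*, vol. 112, 2022.

[7] E. Kalai, D. Samet, and W. Stanford, "A note on reactive equilibria in the discounted prisoner's dilemma and associated games," *International Journal of Game Theory*, vol. 17, 1988.

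[8] J. W. Friedman and L. Samuelson, "Subgame perfect equilibrium with continuous reaction functions," *Games and Economic Behavior*, vol. 2, 1990.

[9] E. Akçay and J. Van Cleve, "Behavioral responses in structured populations pave the way to group optimality," *American Naturalist*, vol. 179, 2012.

[10] R. Boyd and P. J. Richerson, "The evolution of reciprocity in sizable groups," *Journal of Theoretical Biology*, vol. 132, 1988.

[11] R. Boyd and P. J. Richerson, "The evolution of indirect reciprocity," *Social Networks*, vol. 11, 1989.

[12] M. Elliott and B. Golub, "A network approach to public goods," *Journal of Political Economy*, vol. 127, 2019.

[13] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, 1965.

[14] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[15] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes," CORE Discussion Paper 2003/71, 2003.

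[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, 2006.

[18] T. P. Hayes, "A simple condition implying rapid mixing of single-site dynamics on spin systems," in *Proc. 47th IEEE Symposium on Foundations of Computer Science*, 2006.
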